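# AN INDEX THEOREM FOR TWO PLAYERS, AND THE COMPLEXITY OF THE GOLD-GRABBING GAME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players alternately take jobs from a finite set, and each keeps the rewards of the jobs he takes. There is no chance and no discounting. We prove an index theorem for this game under series–parallel precedence constraints; it gives an optimal move in $O(N^2)$ operations for $N$ jobs. This covers the game of removing leaves from a tree whose last vertex is prescribed. We then use the theorem to show that if the last vertex is not prescribed (the gold-grabbing game), deciding the winner is PSPACE-complete for weights written in binary, even on trees of radius at most ten. This answers a question of Cibulka, Kynčl, Mészáros, Stolař and Valtr.

## I. INTRODUCTION

Many index theorems can be proved by finding a most attractive action and absorbing it into the action before it. Tsitsiklis [Tsi94] proved the theorem of Gittins and Jones [GiJ74] in this way, and observed that the argument extends to the branching bandits of Weiss [Wei88]. In deterministic scheduling, related reductions handle precedence constraints that form a forest [Hor72] or a series–parallel order [Law78, MoS79, GlG81]. All of these results concern a single decision maker.

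Suppose instead that two opponents take turns. The optimality equation is then that of a bandit problem with discount factor $-1$. It is no longer monotone, and the usual interchange of two plays does not apply. Idziaszek [Idz] nevertheless solved this game for stacks and rows of coins, using a greedy principle and a fusion rule that parallel the two steps of [Tsi94]. We understand that B. Walczak found similar reductions, including for out-trees, in unpublished work, and we claim nothing new for that case.

The difficulty begins when a job has to wait for several others. The standard example is Rosenfeld's gold-grabbing game [Ros09], in which the players alternately remove leaves from a weighted tree. Seacrest and Seacrest [SeS12] proved the conjecture of Micek and Walczak [MiW11] that the first player gets at least half of the weight when the number of vertices is even. Rosenfeld asked for optimal strategies, and Cibulka et al. [CKM13, Problem 2] asked for the complexity of deciding the winner. They proved PSPACE-completeness for general graphs and left trees open.

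We prove two results. The first is a two-player index theorem for all series–parallel orders. Its proof uses Idziaszek's fusion rule, a new rule for combining projects in parallel, and a continuity argument in place of an interchange argument. The second is that the gold-grabbing game is PSPACE-complete, with weights in binary. The first result is the main tool for the second, because it tells us the cost of any departure from the intended line of play.

Section II contains the model and the index theorem. Section III treats the gold-grabbing game. Section IV discusses the scope of the results.

## II. THE TWO-PLAYER MODEL

Let $X$ be a partially ordered set of $N$ jobs. Job $x$ has a real reward $r(x)$, and it is *available* once all of its predecessors have been taken. The players alternately take an available job until none is left. Let $V(X)$ be the total of the player to move minus that of his opponent, under optimal play. Then $V(\emptyset)=0$ and

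$$V(X)=\max_{x\text{ available}}\{r(x)-V(X-x)\}. \tag{2.1}$$

The *loss* of a move $x$ is $V(X)-r(x)+V(X-x)$.

We start with three facts. They hold in any game of this kind in which available jobs stay available, including the game of Section III. First, for two reward vectors,

$$|V(X;r)-V(X;r')|\le \sum_x|r(x)-r'(x)|, \tag{2.2}$$

because this holds for the payoff of every play. Second, let $V_t$ be the value when the reward of an available job $x$ is raised by $t\ge 0$. Since $V_t\ge r(x)+t-V(X-x)$,

$$\text{loss of }x\ \ge\ V_0+t-V_t. \tag{2.3}$$

Thus $x$ is not optimal if $V_t$ has slope $-1$ on some interval. The third fact is the counterpart of Lemma 2.1 of [Tsi94] and of the greedy principle of [Idz].

**Lemma 2.1:** If a job with the largest remaining reward is available, then it is optimal to take it.

**Proof:** Let $M$ be an upper bound on the rewards. We show by induction on $N$ that any available $x$ has loss at most $2(M-r(x))$. Suppose that $y\ne x$ is optimal, and let $W=V(X-x-y)$. Then $V(X-y)\ge r(x)-W$. By induction, $V(X-x)\le r(y)-W+2(M-r(y))$. The loss of $x$ is $r(y)-V(X-y)-r(x)+V(X-x)$, which is therefore at most $2(M-r(x))$. **q.e.d.**

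The *parallel* composition of two orders is their disjoint union. In their *series* composition, every job of the first also precedes every job of the second. An order is *series–parallel* if it can be built from single jobs by these operations. We assume that such a decomposition is given, and we use the induced decomposition when jobs are removed.

**Theorem 2.1:** If $X$ is series–parallel, then $V(X)$ and an optimal move can be computed with $O(N^2)$ additions, subtractions and comparisons.

**Proof:** We will replace $X$ by a chain. A *word* is a finite sequence of real numbers, and $\operatorname{alt}(s_1,s_2,\dots)=s_1-s_2+\cdots$. A *fusion* replaces three consecutive letters $a,b,c$ with $b\ge a$ and $b\ge c$ by the letter $a-b+c$. It preserves $\operatorname{alt}$, and the new letter is at most $\min(a,c)$. We write $\equiv$ for the equivalence generated by fusions.

Two fusions that share two letters give the same word. Two fusions that share at most one letter can be made in either order, with the same result. Since fusions shorten a word, it follows that each class contains exactly one *reduced* word, to which no fusion applies. A reduced word first decreases strictly and then is nondecreasing.

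A *block* is either a *single* letter or a *pair* $(a,b)$ with $a\le b$. We rank blocks as follows:

- Every single ranks above every pair.
- Of two singles, the larger ranks higher.
- Of two pairs, the one with the smaller second letter ranks higher.

For a multiset $\mathcal B$ of blocks, let $[\mathcal B]$ be the word that lists them from highest rank to lowest. Ties do not affect its class, since $(a,b,a',b)\equiv(a+a'-b,b)$. If the singles are $y_1\ge\dots\ge y_k$, then

$$\operatorname{alt}[\mathcal B]=\operatorname{alt}(y_1,\dots,y_k)-(-1)^k\sum_{(a,b)\in\mathcal B}(b-a). \tag{2.4}$$

Every word is equivalent to some $[\mathcal B]$. To see this, reduce it, cut the longest nondecreasing suffix of even length into pairs, and regard the other letters as singles. We call these its *canonical blocks*.

**Lemma 2.2:** If $[\mathcal B]\equiv[\mathcal B']$, then $[\mathcal B+\mathcal C]\equiv[\mathcal B'+\mathcal C]$ for every multiset $\mathcal C$. Also, no canonical block of $[\mathcal B]$ outranks the best block of $\mathcal B$.

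**Proof:** We show that three operations on a multiset preserve the class of its word, whatever other blocks are present.

(i) *Replace $(a,b)$ and $(a',b')$ by $(a+a'-b,b')$, if $a'\le b\le b'$.* Fuse leftwards from $a'$. This turns the two pairs, and those listed between them, into one pair ending in $b'$. Fusing leftwards from $a+a'-b$ in the new word gives the same pair.

(ii) *Delete a pair $(t,t)$, if another block has first letter at most $t$.* If another pair $(a,b)$ has $a\le t\le b$, this is a case of (i). Otherwise, the letter before $(t,t)$ is at most $t$, and one fusion deletes the pair.

(iii) *Replace two singles $t,t$ by the pair $(t,t)$.* Suppose that there is a smaller single, or a pair ending below $t$. Then the two singles can be listed just before a smaller letter, and one fusion deletes them. The pair is deleted by (ii). If there is no such block, the two words can be written identically.

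Apply these operations until none is possible. The singles are then distinct, and the pairs are disjoint as closed intervals. A pair $(t,t)$ can remain only if all other letters exceed $t$. Hence the word is reduced and the blocks are its canonical blocks. Thus $\mathcal B$ and $\mathcal B'$ lead to the same multiset, by operations that remain legal when $\mathcal C$ is added. No operation raises the best rank. **q.e.d.**

We can therefore define the *merge* of two words, up to equivalence, by $[\mathcal B]\,\|\,[\mathcal C]=[\mathcal B+\mathcal C]$. The *index* of a nonempty word is the rank of its best canonical block.

**Lemma 2.3:** Let $xS$ be a word with first letter $x$. If no block of $\mathcal C$ ranks above the index of $xS$, then $xS\,\|\,[\mathcal C]\equiv x\,(S\,\|\,[\mathcal C])$.

**Proof:** Write $S$ in canonical blocks, with singles $s_1,\dots,s_k$. Keep fusing the first letter of $xS$ with the next two singles, as long as two singles remain and the first letter is smaller than the next one. Let $x'$ be the resulting first letter. It is no larger than any single it has absorbed.

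Suppose first that no remaining single exceeds $x'$. Then $xS$ is equivalent to a list of blocks headed by the single $x'$. By Lemma 2.2 and our hypothesis, all singles of $\mathcal C$ are at most $x'$. The absorbed singles can therefore be listed first in $S\,\|\,[\mathcal C]$, and the same fusions turn $x\,(S\,\|\,[\mathcal C])$ into $xS\,\|\,[\mathcal C]$.

Otherwise only $s_k$ remains, and $x'<s_k$. If $S$ has a first pair $(a,b)$ and $a\le s_k$, one more fusion produces the pair $(x'-s_k+a,b)$. If not, we regard $(x',s_k)$ as a new first pair. Either way, $xS$ is equivalent to a list of pairs. Hence $\mathcal C$ has no singles, and none of its pairs outranks this first pair. The letters used can again be listed first in $S\,\|\,[\mathcal C]$, and the same fusions apply. **q.e.d.**

Now associate a word $w(X)$ with $X$. A single job $x$ has the word $(r(x))$. For a series composition we concatenate the two words, and for a parallel composition we merge them. Let $F(X)=\operatorname{alt}w(X)$. We will show that $F$ satisfies Eq. (2.1).

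Define the *lead job* $x^*$ recursively. In a series composition it is the lead job of the first part. In a parallel composition it is the lead job of a part whose word has the highest index. Lemma 2.3 and induction give $w(X)\equiv r(x^*)\,w(X-x^*)$, so that

$$F(X)=r(x^*)-F(X-x^*). \tag{2.5}$$

Next, consider $F(X)$ as a function of the rewards. Record the fusions, the divisions into blocks and the interleavings used in computing $w(X)$. There are finitely many possible records. Each is legal on a closed polyhedron of reward vectors, since fusions, blocks and rank orders are defined by weak inequalities. By Lemma 2.2, every legal record yields a word equivalent to $w(X)$. On each polyhedron, $F(X)$ is thus a linear function with coefficients $\pm1$. The polyhedra cover the space, so $F(X)$ is continuous, and $F(X)-r(x)$ is nonincreasing in $r(x)$ for every $x$.

Finally, let $x$ be any available job. If $r(x)$ exceeds the sum of the absolute values of the other rewards, then it is the best single in every merge in which it takes part. In that case $w(X)\equiv r(x)\,w(X-x)$, and $F(X)-r(x)=-F(X-x)$. The right-hand side does not depend on $r(x)$. By monotonicity,

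$$F(X)\ge r(x)-F(X-x)$$

for every value of $r(x)$. Together with Eq. (2.5), this shows that $F=V$ and that $x^*$ is optimal. Each of the $N-1$ compositions, followed by reduction, takes $O(N)$ operations. **Q.E.D.**

Suppose now that $X$ is the parallel composition of several series–parallel orders, which we call *projects*. The following procedure is run on each project separately.

**Index Algorithm:**

a) Give each job the word consisting of its reward, and make it its own lead job.

b) At a series composition, concatenate the words and keep the lead job of the first part. At a parallel composition, merge the words and keep the lead job of a part of highest index. Reduce the resulting word.

c) The index of the project is the rank of the first canonical block of its final word.

**Theorem 2.2:** In any position made up of series–parallel projects, it is optimal for either player to take the lead job of a project of highest index.

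**Proof:** Let $x^*$ be that job. Apply Lemma 2.3 with $\mathcal C$ equal to the canonical blocks of all the other projects. This gives Eq. (2.5), and we have shown that $F=V$. **Q.E.D.**

The conclusion already fails for the smallest order that is not series–parallel. Let $a<c$, $b<c$ and $b<d$, with reward 1 at $c$ and 0 elsewhere. If this project is played alone, the only optimal move is $a$. If one unrelated job of reward 0 is added, the only optimal move is $b$. So no lead job can be chosen by looking at the project alone.

## III. THE GOLD-GRABBING GAME

Let $T$ be a tree with vertex weights $r$. A move now consists of removing any leaf, or the last vertex. If we require a given vertex $z$ to be removed last, we obtain the game *rooted at $z$*. This is a series–parallel game and is solved by Theorem 2.1.

**Theorem 3.1:** Given a tree with nonnegative integer weights in binary, it is PSPACE-complete to decide whether the first player in the unrooted game can obtain more than half of the total weight. This holds even for trees of radius at most ten.

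**Proof:** Membership in PSPACE follows by searching the game tree. We prove hardness, and we allow negative and rational weights until the last step.

Call the players *Odd* and *Even*, according to the parity of the number of remaining vertices when they move. Unless stated otherwise, a payoff is Odd's total minus Even's total. Let $U(T)$ be the value of this payoff in the unrooted game, and $R_z(T)$ its value in the game rooted at $z$. The idea of comparing these games comes from [SeS12]. We include a proof of the comparison we need.

**Lemma 3.1:** $U(T)\le R_z(T)$ for every vertex $z$.

**Proof:** If $O$ has an odd number of jobs and $E$ an even number, then their parallel composition has value at least $V(O)-V(E)$. The first player starts in $O$ and then always answers in the part where his opponent moved, as in [Mil53].

Let $u,u'$ be adjacent in a tree $T'$ of even order. Let $V_u$ and $V_{u'}$ be the values, to the first player, of the games rooted at these vertices. Deleting the edge leaves trees $A\ni u$ and $A'\ni u'$. Let $\alpha,\alpha'$ be the values of the rooted forests $A-u$ and $A'-u'$. The preceding inequality gives

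$$V_{u'}\ge \pm(\alpha-\alpha')+r(u)-r(u'),$$

where the sign depends only on the common parity of $|A|$ and $|A'|$. Adding the symmetric inequality gives $V_u+V_{u'}\ge0$.

We now use induction on $|T|$, with Even following his rooted strategy. The only new case is that Odd takes $z$ when it is a leaf, with neighbour $u$. Let $T'=T-z$, and let $u'$ be a neighbour of $u$ in $T'$. By induction, the payoff is at most $r(z)-V_{u'}\le r(z)+V_u=R_z(T)$. **q.e.d.**

### A tournament

We reduce from the quantified subset sum problem, which is PSPACE-complete [Tra06, FeJ15]. We are given nonnegative integers $c_1,\dots,c_n,d$ in binary, and each $i$ is owned by Odd or by Even. For $i=1,\dots,n$ in turn, the owner chooses $\xi_i\in\{0,1\}$. The question is whether Odd can force the sum $s=\sum_i c_i\xi_i$ to equal $d$.

Multiply all of these numbers by $\delta=1/(10(5\sum_i c_i+2d+1))$, keeping their names. Put $c=\sum_ic_i$ and $\eta=2d$. For each $i$, create four *items*, each with a type and a prize:

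| Owner of $i$ | Item 1 | Item 2 | Item 3 | Item 4 |
|---|---|---|---|---|
| Odd | good, $c_i$ | bad, $0$ | good, $0$ | bad, $2c_i$ |
| Even | good, $0$ | bad, $c_i$ | bad, $2c_i$ | bad, $2c_i$ |

Let $\mu$ be $\eta$ plus the sum of all prizes. Then $\mu\le 1/10$.

There are three *matches* for each $i$. In a match, its owner removes one of two items. The first match is between items 1 and 2 and belongs to the owner of $i$. Its survivor meets item 3, and the survivor of that match meets item 4. These two later matches belong to Even. All first matches are played, in order, before the others.

Odd scores the prizes of the items that he removes and of the $n$ final survivors. He scores a further $\eta$ if at least one final survivor is good. Let $\tau$ be the value of this score when Odd maximizes it and Even minimizes it.

Set $\xi_i=1$ if item 1 survives the first match. Even can then make any of the three remaining items the final survivor. The least total of prizes that he can concede is $c-s$. If all survivors are to be bad, it is $c+s$. The resulting score is

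$$\min\{c-s+\eta,\ c+s\}=c+d-|s-d|.$$

Hence $\tau=c+d$ if Odd can force $s=d$, and $\tau\le c+d-\delta$ otherwise.

### The tree

There are $4n$ *stages*. Stages $1,\dots,n$ are the first matches. They are followed, for each $i$, by its second match, its third match and a *guard stage*, all owned by Even. Put $y_j=-20-2j$.

A *toll* is a pendant path of two vertices: an *outer* vertex of weight $-1$, which is a leaf, and an *inner* vertex of weight $0$. The tree $T$ is built as follows.

1. **Items.** Each item is a path consisting of a *tip*, a *stem* of weight 8 and a *hub* of weight 10. The tip has weight $-1$ if the item is bad and $-10$ if it is good, plus the item's prize. If the item enters the tournament at stage $j$, its hub carries $-y_j-1$ tolls if it is bad and $-y_j-10$ tolls if it is good.

2. **Matches.** Each match has a *junction* of weight 10. It is adjacent to the hubs of the two items or matches that feed it, and to a new hub of weight 10. If the match is at stage $j$, and $j'$ is the next stage for the same $i$, the new hub carries $y_j-y_{j'}$ tolls.

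3. **Legs.** The hub of each third match is adjacent to a *neck* of weight 0. The neck carries a leaf, the *guard*, of weight $y_j+\frac14$, where $j$ is the guard stage. The neck and everything below it form *leg $i$*.

4. **Centre.** All necks are adjacent to a vertex $v$ of weight $1+\eta$.

5. **Clock leaves.** For each stage $j$, the centre carries a leaf of weight $y_j+\frac12$. It also carries one of weight $y_j+\frac34$ if stages $j-1$ and $j$ have different owners. For $j=1$, we include this second leaf if it is needed to make $|T|$ odd.

6. **Central tolls.** The centre carries $L=2C+3$ tolls. Here $C$ is an integer bound on the sum of the absolute weights of all other vertices, with or without the prizes and $\eta$.

We can take $C=O(n^2)$, so $T$ has polynomial size. Every vertex is within distance ten of $v$.

Write $R$ for $R_v$. Let $r^\circ$ be the weights with the prizes and $\eta$ set to zero, and let $R^\circ$ be the corresponding rooted value. The weights $r^\circ$ are multiples of $\frac14$, and they differ from $r$ by $\mu$ in total. We will prove that

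$$U(T)=R^\circ(T)-\mu+2\tau. \tag{3.1}$$

Since $0\le\tau\le\mu$, the right-hand side is within $\mu$ of $R^\circ(T)$.

By Lemma 2.1, we may require both players to take a leaf of weight 10 whenever there is one. A move creates at most one new leaf, so there is never more than one such leaf.

The *schedule* runs through the stages in order. In each stage the clock leaves are taken first, in decreasing order. In a guard stage, the owner then takes the guard. In a match, the owner selects one of the two live items. He takes, one at a time, the outer vertices of the tolls between that item and the junction, and each time his opponent takes the exposed inner vertex. The owner then takes the tip, and the item is dead.

Each match lasts an odd number of moves, and an odd number of vertices remains after the last stage. Our choice of clock leaves therefore gives the move to the correct owner in every stage.

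A dead item leaves behind *scrap*: a subtree of stems, hubs and junctions whose leaves are stems. Taking such a leaf forces an odd number of moves of weight 10. The player who took it loses 2 and moves again. We call this sequence a *scrap move*. A position is *regular* if it can be reached by scheduled moves and scrap moves.

A leg is *finished* once its guard is taken. The finished legs and the central tolls form the *passive part*. Colour the centre, hubs, tips and outer vertices black. Colour the stems, junctions, necks and inner vertices white. For a set of coloured vertices, let $\sigma$ be its black weight minus its white weight.

### The rooted game

A hub is *live* if a live item lies at or below it. We define its *level* recursively. Start with the weight of the tip for an item, or with the least level of a live hub just below the junction for a match. Then add the weights of the outer vertices remaining at the hub. With weights $r^\circ$, the hubs entering stage $j$ have level $y_j$ until that stage is played.

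The *coins* of a regular position are the following numbers:

- the weight of each remaining clock leaf;
- a zero for each exposed inner vertex;
- the larger of the two levels at each junction with two live hubs below it;
- the larger of the guard's weight and the hub's level at each neck that has a guard.

For leg $i$, let $\ell_i$ be the smaller of those last two numbers, or the hub's level if the guard is gone. Let $g_i\le8$ be the sum of $10-r(x)$ over its remaining stems $x$.

**Lemma 3.2:** In a regular position, the word of leg $i$ is equivalent to its coins, as singles, followed by the pair $(\ell_i,-g_i)$. If the coins of the position are $x_1\le x_2\le\cdots$, then

$$R=(-x_1+x_2-x_3+\cdots)+r(v)+\sigma(\text{central tolls})+\sum_i(\ell_i+g_i). \tag{3.2}$$

This holds for $r$ and $r^\circ$. It remains true if one leaf is raised by at most 1, or if a clock leaf or guard is raised by any amount.

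**Proof:** For a subtree, let $g$ be the sum of $10-r(x)$ over its stems. By operation (i) and the fusion $(a,10,10)\equiv(a)$, scrap has the word $(10-g,10)$.

We claim that the subtree of a live hub of level $\ell$ has as its word its coins, followed by the single $\ell$ and the pair $(10-g,10)$. At a junction, merging adds the two values of $g$ and leaves the smaller level $\ell$ as the last single. Appending the junction gives

$$(\ell,10-g,10,10)\equiv(\ell,10-g),$$

which is a pair. A tip and its stem form a pair of the same shape. Since $\ell\le0\le10-g$, operation (i) absorbs each toll $(a,0)$ at the hub into this pair and adds $a$ to $\ell$. An exposed inner vertex is a single. Appending the hub proves the claim.

At the neck we obtain $(\ell_i,10-g_i,10,0)\equiv(\ell_i,-g_i)$, which is a pair because $\ell_i\le-8$. Equation (3.2) follows from Eq. (2.4). **q.e.d.**

For a finished leg, $\ell_i+g_i$ is its value of $\sigma$. So $R=\sigma$ at the end of the schedule.

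Call a move a *mistake* if it has positive loss in the rooted game with weights $r^\circ$. Such a loss is at least $\frac14$.

**Lemma 3.3:** Consider a regular position before the end of the schedule, with weights $r^\circ$. Scheduled moves, and scrap moves by Even, preserve the sum of the payoff so far and $R^\circ$. Every other move is a mistake, except possibly a move by Odd in the passive part.

**Proof:** The coins are distinct. In Eq. (3.2), the largest counts for the player to move and the second largest for his opponent. A scheduled move either removes the largest coin, or pays 1 to raise it by 1 and place a zero above it. A scrap move by Even gives Odd 2 and lowers some $g_i$ by 2. This proves the first assertion.

For any other leaf $x$, we raise its weight and apply Eq. (2.3).

If $x$ is an unscheduled clock leaf or guard, then it is the second largest coin over some interval of weights. So it is a mistake. Raising a scrap stem lowers $g_i$, so taking it is a mistake for Odd. Raising a passive tip or outer vertex raises $R^\circ$, so taking it is a mistake for Even.

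Now let $x$ be a tip or outer vertex in an unfinished leg, and raise it by $t\in[0,1]$. The increase in level passes upwards through junctions with one live hub. It also passes through the junction of a match in progress if $x$ is on the unselected side, since that side is lower by at least 1. Let $j$ be the stage of the first other junction or neck that it reaches.

- If the clock leaf $y_j+\frac12$ is present, the coin of stage $j$ crosses it. The slope changes sign there, so $x$ is a mistake.
- Otherwise $j$ is the current stage. If it is a guard stage, Even is to move, and for $t<\frac14$ the increase goes to $\ell_i$. So $x$ is a mistake.
- If it is a match and an inner vertex is exposed, then the second largest coin is rising. Again $x$ is a mistake.

The only unscheduled move left is that the owner of the current match takes a tip while $k\ge1$ tolls remain between it and the junction. Raise this tip to $p=10-g_i+t$, where $0<t<1$, and repeat the calculation of Lemma 3.2. Its side of the match has the word

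$$(-k,\ 0,\ p,\ 10-g,\ 10).$$

Below the junction of the third match, every subtree containing the tip has $g\le g_i-2$, so $p<10-g$. The extra pair $(0,p)$ is therefore carried upwards from hub to hub, and the levels above the current match are unchanged.

At the third junction, operation (i) combines $(0,p)$ with $(10-g_i,10)$ into $(-t,10)$. Appending the junction gives a pair $(\ell,-t)$, where $\ell$ is the smaller incoming level. The tolls at the next hub absorb this pair. The word at that hub then ends in the single $y_{j'}+t$ and the pair $(0,10)$, where $j'$ is the guard stage. For $t>\frac14$, only the coin of stage $j'$ depends on $t$, and it crosses the clock leaf $y_{j'}+\frac12$. So this move is also a mistake. **q.e.d.**

### The unrooted game

The next two lemmas give Odd's guarantees, and the third gives Even's.

**Lemma 3.4:** If a position $T'$ has at least $L-1$ intact central tolls, then $U(T')\ge R(T')-2\eta$. With weights $r^\circ$, the same holds with $\eta=0$.

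**Proof:** Remove the $L'$ intact central tolls to obtain $T_0$. By Eq. (2.4), $R(T')=R(T_0)-L'\le C-L'$. Odd plays optimally in the rooted game on $T_0$. Whenever Even opens a central toll, Odd takes its inner vertex.

If Even opens $C$ of these tolls, the payoff is at least $-C-L'+2C\ge R(T')$, however the game continues. Otherwise $v$ stays unavailable until the rest of $T_0$ is gone. Odd is then to move, and only $v$ and some number $q\ge2$ of tolls remain.

Odd now takes $v$ whenever he can. If Even takes no outer vertex, he must answer each opening with its inner vertex, and Odd gets $v$. The remaining payoff is then $r(v)-q$. If Even does take an outer vertex, it is at least $2-q-r(v)=r(v)-q-2\eta$. **q.e.d.**

**Lemma 3.5:** Let $T'$ be a regular position at the end of the schedule. If some survivor is good, then $U(T')\ge\sigma(T')$.

**Proof:** Let $z$ be the tip of a good survivor. Let $K$ consist of $v$, the central tolls, and the leg of $z$ without its tolls. Odd first aims to clear everything outside $K$.

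While $z$ remains, its leg has $\ell_i\le-9.9$. The calculation of Lemma 3.2 therefore applies to this leg however many toll vertices have been taken. Its tolls contribute to $R$ exactly as if they were attached to $v$, and the rest of the leg contributes its value of $\sigma$. Thus Odd has an optimal rooted move outside $K$ as long as any vertex remains there, and he makes such moves.

Scrap moves by Even in $K$ preserve the sum of the payoff so far and $R$. If Even takes $z$ or opens a central toll, Eq. (2.3) with $t=1$ shows that his loss is at least 2, and Lemma 3.4 finishes the proof. Otherwise we reach $K$, perhaps with less scrap, with Odd to move. It suffices to show that $U(K)\ge\sigma(K)$.

Raise the central outer vertices to 0. This increases $\sigma(K)$ by $L$ and $U(K)$ by at most $L$, so it suffices to treat these weights. Root $K$ at $z$. The central tolls contribute zero, and each piece of scrap is a pair merged into a word of odd length. Equation (2.4) gives $R_z(K)=\sigma(K)$.

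By induction on subtrees, $U(K)\ge R_z(K)$ will follow if Even never gains by taking $z$. Let $K'\ni z$ be a subtree of even order. Temporarily give its stems, hubs and junctions weight 10, and all other vertices weight 0. Apart from $z$, this changes the weights by at most $9.1$ in total.

With these weights, Lemma 2.1 shows that the unrooted game and the game rooted at $z$ have the same value $\bar V$ to Even. Indeed, if the neck is gone, all vertices of weight 10 are taken at once in both games. If it is present, the scrap is taken at once. The other vertices of weight 10 form a path of even order, which is shared equally whichever end is opened.

Return to the actual weights. By Eq. (2.2), taking $z$ gives Even at most $\bar V+r(z)+9.1$. The rooted game gives him at least $\bar V-r(z)-9.1$. Since $r(z)\le-9.9$, the latter is larger. **q.e.d.**

**Lemma 3.6:** Let $T'$ be a subtree consisting of $v$ and passive vertices, without scrap. Suppose that every white vertex has degree two, that no leaf has weight 10, and that at least two white vertices are not junctions. Then $U(T')\le\sigma(T')$. If no good tip remains, then $U(T')\le\sigma(T')-2\eta$.

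**Proof:** The order of $T'$ is odd and all its leaves are black. Even can answer each move by taking the exposed white vertex. This gives the payoff $\sigma(T')$.

Suppose that no good tip remains. Even answers in this way until Odd exposes a white vertex $m'$ that is one of the last two white vertices other than junctions. Call the other one $m$. At this moment no leaf has weight 10. The position is therefore a path

$$m',\ B,\ m,\ x,$$

where $B$ is either $v$ or an odd number of vertices of weight 10, and $x$ is an outer vertex, a bad tip or $v$.

On a path of even order, the player to move can take all the vertices of either colour. Even takes the black ones. This lowers the payoff by $2\Delta$, where

$$\Delta=h+r(x)-r(m)-r(m'),$$

with $h=1+\eta$ if $B=v$ and $h=10$ otherwise.

If $B=v$, then $r(m)=r(m')=0$ and $r(x)=-1$, so $\Delta=\eta$. Otherwise at most one of $m,m'$ is a stem and $r(x)\ge-1$, so $\Delta\ge10-1-8>\eta$. **q.e.d.**

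### Completion of the proof

Suppose that the schedule is followed, with any scrap moves by Even, and that the remaining vertices are valued at $\sigma$. By Lemma 3.3, the payoff with weights $r^\circ$ is $R^\circ(T)$. Now restore the prizes and $\eta$, and subtract $2\eta$ if all survivors are bad. The result is

$$R^\circ(T)-\mu+2\cdot(\text{tournament score}). \tag{3.3}$$

*Odd's strategy.* Odd follows the schedule and makes optimal tournament choices. If Even makes a mistake during the schedule, Lemma 3.4 lets Odd secure $R^\circ(T)+\frac14$ with weights $r^\circ$. With the actual weights he secures at least $R^\circ(T)+\frac14-\mu>R^\circ(T)+\mu$. If Even makes no mistake, the schedule is completed, by Lemma 3.3. Lemmas 3.4 and 3.5 then give Odd at least the amount (3.3). This proves "$\ge$" in Eq. (3.1).

*Even's strategy.* Even follows the schedule and makes optimal tournament choices, with two additions. He clears the scrap from each leg just before taking its guard. Also, whenever Odd takes a passive leaf, Even takes its white neighbour. All white passive vertices then keep degree two. The centre is never a leaf at Odd's turn during the schedule, because the last leg and the last clock leaf are still attached to it.

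Let $\hat T$ be the regular position obtained by restoring the passive vertices removed in this way. Suppose that Odd makes an unscheduled move outside the passive part. By Lemma 3.3, it is a mistake in $\hat T$. Let $A$ be what then remains outside the passive part.

The restored passive part consists of pairs, so the rooted value of the restored position is $R^\circ(A)$ plus the value of $\sigma$ on that part. In the actual position, Even can keep answering passive moves as before. Its rooted value is therefore at most $R^\circ(A)$ plus the value of $\sigma$ on the remaining passive vertices. The passive vertices already taken account exactly for the difference. By Lemma 3.1, Even holds the total payoff to $R^\circ(T)-\frac14$ with weights $r^\circ$, and hence below $R^\circ(T)-\mu$ with the actual weights.

If Odd makes no such move, the schedule is completed. The last leg still has its neck and a stem, so Lemma 3.6 applies and holds the payoff to the amount (3.3). This proves Eq. (3.1).

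Finally, let $U^*=R^\circ(T)-\mu+2(c+d)$, which can be computed by Theorem 2.1. We have $U(T)=U^*$ if Odd wins the subset sum game, and $U(T)\le U^*-2\delta$ otherwise. Add $\delta-U^*$ to every weight. Since $U^*\le C-L+1<-C$, all weights become nonnegative. Since $|T|$ is odd, Odd moves first and the value increases by exactly $\delta-U^*$. It is now positive if and only if Odd wins the subset sum game. Clearing denominators completes the reduction. **Q.E.D.**

## IV. DISCUSSION

For one player with discounted rewards, prescribing the last vertex of a tree makes little difference, since he can solve the rooted problem for each choice and keep the best. With two players, the rooted game has an index rule and the unrooted game is PSPACE-complete. In our reduction, the rooted game forces the schedule, and the freedom to choose where the game ends creates the single bonus that links the legs.

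Problem 2 of [CKM13] also asks about the game on a tree in which the vertices already taken must stay connected. After the first move, its constraints form an out-forest. Theorem 2.1 therefore solves it in $O(N^3)$ operations, so the two games in that problem have different complexities unless P = PSPACE.

Theorems 2.1 and 2.2 assume known rewards, strict alternation and no discounting. The reduction in Theorem 3.1 uses exponentially large weights and many branching vertices. It does not settle the case of polynomially bounded weights, or of trees with a single branching vertex.
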